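# SELF-TUNING UMBRELLA SAMPLING WITHOUT RAPID MIXING

Claude

*Autonomous unpublished manuscript*

We study Metropolis sampling from mixtures of $D$ unnormalized densities and one reference density that can be sampled directly. We construct a sampler that is not told which weights to use and knows the normalizing constants only to within a factor $e^R$. Suppose that, for some weights, the stationary lazy Metropolis chain estimates the normalizing constant of a target with relative asymptotic variance $V$. Then our sampler estimates this constant, and samples the target, with error $\varepsilon$ in $O(D^2R(1+V)/\varepsilon^2)$ expected steps. No spectral gap is assumed. More generally, its cost is polynomial in $D$, $R$, $1/\varepsilon$ and the cost of any method whose walkers move by the same proposals and stay in equilibrium, in a sense that we define. On a finite state space, a slower but still polynomial version needs no information about the constants. Examples show that the restriction to equilibrium methods cannot be dropped. They also show that no such bound holds for schemes that adapt the weights along a single Metropolis trajectory, such as the Wang–Landau algorithm.

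*AMS subject classifications.* Primary 60J05; secondary 65C05, 68W20, 82B80.

*Key words and phrases.* Markov chain Monte Carlo, importance sampling, simulated tempering, normalizing constants, regeneration, effective resistance.

**1. Introduction.** A common way to simulate a difficult distribution is to embed it in a family that has one easy member, and to run a Markov chain on a mixture of the family. This principle underlies umbrella sampling [Torrie and Valleau (1977)], multicanonical sampling [Berg and Neuhaus (1991)] and simulated tempering [Marinari and Parisi (1992), Geyer and Thompson (1995)]. Two obstacles separate it from an algorithm with a proved running time:

(i) The best weights are unknown, and prescribed weights cannot be implemented without the normalizing constants, which are often the quantities one wants to compute; and

(ii) The usual guarantees require a spectral gap, which can be ruined by a trap that has no bearing on the answer.

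Madras and Piccioni (1999) bound the asymptotic variance of these methods by means of the spectral gap. In their Section 4 they leave (i) open. They regard minimizing the variance over the weights as impractical, and they suggest estimating the constants within the run itself. We show that both obstacles can be removed at a polynomial price: one sampler competes with the best weights, without finding them and without any mixing assumption.

The setting is as follows. Let $m$ be a $\sigma$-finite measure on $(\Omega,\mathscr B)$, and let $Q$ be a proposal kernel such that $m(dx)Q(x,dy)$ is symmetric. We can draw independent samples from a *reference distribution* $\mu_0$ with known density $p_0$. We can also evaluate nonnegative functions $h_1,\dots,h_D$, whose integrals $Z_j\in(0,\infty)$ are unknown. (Members that vanish identically may be added to the family, and have no effect.) Put $p_j=h_j/Z_j$. For a probability vector $a=(a_0,\dots,a_D)$, the corresponding *mixture* is

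$$\nu_a=\sum_{j=0}^D a_jp_j .\tag{1.1}$$

A *target* is a probability measure $\mu$ with density $p=h/Z$, where $h$ can be evaluated and is at most a constant multiple of $p_0+\sum_jh_j$. We want to compute $Z$ and the expectations $\mu(f)$, and to sample from $\mu$.

For instance, let $\Omega$ be finite, let $\mu_0$ be uniform, and let the $h_j$ be the indicators of the level sets of an energy. Then every density that depends only on the energy is both a mixture and a target. This includes the Gibbs distributions at all temperatures.

A user who knew the $Z_j$, and could start in equilibrium, would run the stationary Metropolis chain $(X_i)$ for $\nu_a$. The estimate of $Z$ would be $\sum_i(h/\nu_a)(X_i)\big/\sum_i(p_0/\nu_a)(X_i)$, as in (4.11) of Madras and Piccioni (1999). To first order its relative error is the average of $\xi_a=(p-p_0)/\nu_a$. Define

$$v_a=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^n\xi_a(X_i),\qquad V(\mu)=\inf_a v_a,\tag{1.2}$$

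where the infimum is over all $a$ for which $(p+p_0)/\nu_a$ is bounded. With the best weights, this user needs about $V(\mu)/\varepsilon^2$ steps for relative error $\varepsilon$, as $\varepsilon\to0$.

Sections 2 and 3 construct a sampler whose only prior information is a lower bound on each $Z_j$, correct to within a factor $e^R$. For energy levels, the bound $1$ and $R=\log|\Omega|$ will do. If $Q$ is lazy, then after

$$O\big(D^2R\,(1+V(\mu))/\varepsilon^2\big)\tag{1.3}$$

expected steps the sampler gives $Z$, any bounded expectation, and a sample from $\mu$, each with error $O(\varepsilon)$ (Corollary 3.2). The bound is not asymptotic, and the same run serves all targets. On a finite space a second version needs no lower bounds at all. Its number of steps is polynomial in $D$, $V(\mu)$, $1/\varepsilon$ and $\log|\Omega|$, whatever the values of the $h_j$ (Theorem 3.3).

Section 4 enlarges the class of competitors. They may use many walkers, copy or exchange them, be nonreversible, and have unlimited knowledge and computing power. We ask only that their points originate from $\mu_0$ and that their moves be dominated by those of a Metropolis chain in equilibrium with a mixture. The least cost of such a method is polynomially equivalent to a constant that measures the worst bottleneck between $\mu$ and $\mu_0$ (Theorem 4.1). Our sampler is therefore polynomial whenever any such method is.

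Two sections of examples follow. Section 5 recovers the theorem of Jerrum, Sinclair and Vigoda (2004) on the permanent from one bijection, with no annealing and no eigenvalue bound. Section 6 shows that restarts are necessary, that competitors far from equilibrium cannot be matched, and that (1.3) is optimal up to a factor $DR$. Our theorems are comparisons: they do not decide whether a particular lattice model has a bottleneck.

Adaptive choice of the weights was used by Geyer and Thompson (1995) and Wang and Landau (2001). Atchadé and Liu (2010) and Fort, Jourdain, Kuhn, Lelièvre and Stoltz (2015) prove asymptotic results for such schemes under ergodicity assumptions on the whole family of kernels. Woodard, Schmidler and Huber (2009) give conditions for rapid mixing of tempering with given weights. Jerrum, Sinclair and Vigoda (2004) and Ge, Lee and Risteski (2018) learn the weights along a known schedule, using rapid mixing at every stage. Lee, Santana-Gijzen and Weare (2026) bound the error of umbrella sampling when independent samples are available in each window.

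Closest to our hypotheses are the weakened forms of mixing in Lovász and Simonovits (1993) and Huang, Mohanty, Rajaraman and Wu (2025), the transport analysis of annealing in He, Jiang, Lei, Wang and Zhang (2026), and the restricted Poincaré inequalities of Chen, Vigoda and Yang (2026). These concern a specified chain or a specified path of distributions. Here the good mixture need only exist.

Several ingredients of the sampler are also known. Geyer and Thompson (1995) regenerate at the easy member of the family. Regeneration at a rate given by a ratio of densities appears in Wang, Pollock, Roberts and Steinsaltz (2021). Restarts at a constant rate are related to local cuts by Andersen, Chung and Lang (2006). Running importance sampling estimates serve as weights in Prellberg and Krawczyk (2004) and in Marsili, Barducci, Chelli, Procacci and Schettino (2006).

What makes the combination work is that its errors all have the same sign. An excursion that is cut short underestimates every $Z_j$ on average. Underestimates give the members too much weight, which can only lower effective resistances. Too much weight does make excursions long, but long excursions raise the estimates, and these can rise only by a factor $e^R$.

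**2. Resistance and tours.** This section defines the quantity that governs the running time, and analyzes one excursion with fixed weights.

For a nonnegative integrable function $\pi$, not necessarily normalized, put $C_\pi(dx,dy)=\min\{\pi(x),\pi(y)\}\,m(dx)Q(x,dy)$ and

$$\mathscr E_\pi(g)=\tfrac12\int|g(x)-g(y)|^2\,C_\pi(dx,dy),\qquad \mathscr D_\pi(g)=\mu_0(g^2)+\mathscr E_\pi(g).\tag{2.1}$$

Thus $\mathscr E_\pi$ is the Dirichlet form of the Metropolis kernel for $\pi$. We use the subscript $a$ when $\pi=\nu_a$. These forms are monotone:

$$\nu_a\le B\pi\ \text{ and }\ B\ge1\quad\text{imply}\quad\mathscr D_a\le B\,\mathscr D_\pi .\tag{2.2}$$

The comparison of spectral gaps in Proposition 2.3 of Madras and Piccioni (1999) needs bounds on $\nu_a/\pi$ in both directions. We shall need only the upper bound.

For $0\le\eta<1$, the *resistance* $W(\mu,\eta)$ is the infimum of the numbers $W$ with the following property. There are weights $a$ and a measurable $\chi:\Omega\to[0,1]$ such that

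$$\mu(\chi)\ge1-\eta\qquad\text{and}\qquad\mu(\chi g)^2\le W\,\mathscr D_a(g)\quad\text{for all bounded }g.\tag{2.3}$$

The function $\chi$ lets us disregard a part of the target of mass $\eta$. Neither $a$ nor $\chi$ will be known to the sampler.

We call $Q$ *lazy* if $Q=(I+Q')/2$ for some Markov kernel $Q'$.

PROPOSITION 2.1. *If $Q$ is lazy, then $W(\mu,0)\le1+V(\mu)$.*

PROOF. The Metropolis kernel for $\nu_a$ is self-adjoint, with spectrum in $[0,1]$. If $e$ is the spectral measure of $\xi_a$, then $v_a=\int(1+t)(1-t)^{-1}e(dt)$ [see Kipnis and Varadhan (1986)]. The inner product of $\xi_a$ and $g$ in $L^2(\nu_a)$ is $\mu(g)-\mu_0(g)$, so

$$\rho_a:=\sup_g\frac{(\mu(g)-\mu_0(g))^2}{\mathscr E_a(g)}=\int\frac{e(dt)}{1-t},\qquad\rho_a\le v_a\le2\rho_a .\tag{2.4}$$

Hence $|\mu(g)|\le\mu_0(g^2)^{1/2}+(v_a\mathscr E_a(g))^{1/2}\le((1+v_a)\mathscr D_a(g))^{1/2}$. □

If $p$ and $p_0$ are at most $b\nu_a$ and the chain for $\nu_a$ has spectral gap $\Delta$, then $v_a\le4b/\Delta$. So rapid mixing for some such weights implies small resistance. The converse fails, as Section 6 shows.

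Now fix an integrable $\pi\ge p_0$ and a number $\lambda>0$. Let $P$ be the Metropolis kernel for $\pi$ on $\{\pi>0\}$, and put

$$r=p_0/\pi,\qquad\kappa=(1+\lambda+r)^{-1},\qquad\langle\phi,\psi\rangle=\int\phi\psi\,\pi\,dm .$$

A *tour* starts at $X_0\sim\mu_0$. From $X_i$ it makes a Metropolis step with probability $\kappa(X_i)$, and otherwise it stops. If it stops at $X_\tau$, its occupation measure is

$$M=\sum_{i=0}^\tau\kappa(X_i)\,\delta_{X_i}.\tag{2.5}$$

For bounded $\phi$ let $G\phi(x)=E[M(\phi)\mid X_0=x]$. Since $\kappa\le(1+\lambda)^{-1}$, we have

$$G=\sum_{i\ge0}(\kappa P)^i\kappa=(\lambda+r+I-P)^{-1},$$

both on bounded functions and on $L^2(\pi)$. Thus $G$ preserves positivity, is self-adjoint, and satisfies

$$\langle g,G^{-1}g\rangle=\mathscr D_\pi(g)+\lambda\langle g,g\rangle .\tag{2.6}$$

PROPOSITION 2.2. *Let $u=Gr$ and $\ell=\langle u,1\rangle$. Then $0\le u\le1$, and the following hold.*

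(i) *$EM(\phi)=\langle u,\phi\rangle$ for bounded $\phi$. The expected number of Metropolis steps made from a set $S$ is $\langle u,1_S\rangle$. In particular, the expected total is $\ell$.*

(ii) *If $\phi\ge0$ is bounded, then $EM(\phi)^2\le2\langle\phi,G\phi\rangle$. If $0\le\phi\le1$, then $EM(\phi)^2\le(2/\lambda)EM(\phi)$.*

(iii) *$\mathscr D_\pi(1-u)\le\lambda\ell$.*

PROOF. From $G^{-1}1=\lambda+r$ we get $1-u=\lambda G1$. Hence $0\le u\le1$ and $G1\le1/\lambda$.

For (i), $EM(\phi)=\mu_0(G\phi)=\langle r,G\phi\rangle=\langle u,\phi\rangle$. The second assertion holds because a step is made from $X_i$ with probability $\kappa(X_i)$.

For (ii), note that $M(\phi)^2\le2\sum_i(\kappa\phi)(X_i)\sum_{l\ge i}(\kappa\phi)(X_l)$. The Markov property gives $EM(\phi)^2\le2EM(\phi\,G\phi)=2\langle u\phi,G\phi\rangle$. Now use $u\le1$ for the first bound and $G\phi\le1/\lambda$ for the second.

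For (iii), take $g=1-u$ in (2.6). Since $G^{-1}g=\lambda$, we obtain $\mathscr D_\pi(1-u)=\lambda\langle1-u,u\rangle\le\lambda\ell$. □

The bound in (iii) involves the length of the tour, and not the total mass of $\pi$. That mass may be exponentially larger.

PROPOSITION 2.3. *Assume (2.3). Suppose that $p/\pi$ is bounded and that $\nu_a\le B\pi$, where $B\ge1$. If $|f|\le1$, then $Y=M(\chi fp/\pi)$ satisfies*

$$|EY-\mu(\chi f)|^2\le WB\lambda\ell,\qquad EY^2\le2WB .\tag{2.7}$$

PROOF. We have $EY=\mu(\chi fu)$, so the bias is at most $\mu(\chi(1-u))$. The first bound follows from (2.3), (2.2) and Proposition 2.2(iii).

Next let $\phi=\chi p/\pi$ and $s=\langle\phi,G\phi\rangle=\mu(\chi\,G\phi)$. By (2.6), $\mathscr D_\pi(G\phi)\le s$. Therefore (2.3) and (2.2) give $s^2\le WBs$, that is, $s\le WB$. Since $|Y|\le M(\phi)$, Proposition 2.2(ii) completes the proof. □

The last result of this section turns estimates into samples.

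LEMMA 2.4. *Let $\Lambda$ be a random finite measure with $E\Lambda\le\mu$. Draw $X$ from $\Lambda/\Lambda(\Omega)$, making any choice when $\Lambda=0$. Then $P(X\in S)\ge\mu(S)-E|\Lambda(\Omega)-1|$ for every $S$.*

PROOF. With $0/0=0$, we have $\Lambda(S)/\Lambda(\Omega)\ge\Lambda(S)-(\Lambda(\Omega)-1)_+$. Also $E\Lambda(S)\ge\mu(S)-(1-E\Lambda(\Omega))$. Together these give $P(X\in S)\ge\mu(S)-E(1-\Lambda(\Omega))_+$. □

**3. The self-tuning sampler.** Suppose that we are given $R\ge1$ and numbers $z_j(0)$ with

$$e^{-R}Z_j\le z_j(0)\le Z_j,\qquad j=1,\dots,D.\tag{3.1}$$

Choose an integer $n\ge2R$, and put $\lambda=R/n$ and $\gamma=\lambda/2$. For $t=0,\dots,n-1$, run one tour with

$$\pi_t=p_0+\sum_{j=1}^D\frac{h_j}{z_j(t)} .$$

Call its occupation measure $M_t$, and set

$$z_j(t+1)=(1-\gamma)z_j(t)+\gamma\,M_t(h_j/\pi_t).\tag{3.2}$$

The run makes no reference to a target. Afterwards, for any target, we estimate $\int fh\,dm$ by

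$$\hat Z(f)=\frac1n\sum_{t=0}^{n-1}M_t(fh/\pi_t).\tag{3.3}$$

The functional $\hat Z$ is a measure carried by the visited points. Let $\hat X$ be drawn from its normalization.

THEOREM 3.1. *Assume (3.1). The sampler uses $n$ draws from $\mu_0$ and, on average, at most $8Dn$ Metropolis steps. For a target $\mu$ and $0\le\eta<1$, let*

$$\delta=2\eta+6\left(\frac{DR\,W(\mu,\eta)}{n}\right)^{1/2}.$$

*Then*

$$E\left|\frac{\hat Z(f)}Z-\mu(f)\right|\le\delta\qquad\text{whenever }|f|\le1,\tag{3.4}$$

*and the law of $\hat X$ is within $\delta$ of $\mu$ in total variation.*

REMARK. Taking $f=1$ bounds the relative error for $Z$. The computable ratio $\hat Z(f)/\hat Z(1)$, read as $0$ if $\hat Z=0$, differs from $\hat Z(f)/Z$ by at most $|\hat Z(1)/Z-1|$. It therefore estimates $\mu(f)$ with mean error at most $2\delta$. We always have $E\hat Z(1)\le Z$, but the run does not certify that $n$ was large enough.

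PROOF OF THEOREM 3.1. Write $E_t$ for expectation given the first $t$ tours. Let $u_t$ and $\ell_t$ be the quantities of Proposition 2.2 for $\pi_t$.

*Step 1: the constants are underestimated.* By Proposition 2.2(i), $E_tM_t(h_j/\pi_t)=\int u_th_j\,dm\le Z_j$. Induction in (3.2) gives

$$Ez_j(t)\le Z_j\qquad\text{for all }j\text{ and }t.\tag{3.5}$$

For any weights $a$ it follows that

$$\nu_a\le B_t\pi_t,\qquad\text{where }B_t=1+\sum_{j=1}^D\frac{a_jz_j(t)}{Z_j}\ \text{ and }\ EB_t\le2.\tag{3.6}$$

*Step 2: the tours are short.* Let $N_j(t)=M_t(h_j/\pi_t)/z_j(t)$. Since $h_j/(z_j(t)\pi_t)\le1$, Proposition 2.2(ii) gives $E_tN_j(t)^2\le\gamma^{-1}E_tN_j(t)$. For $N\ge0$ and $\gamma\le1/4$,

$$\log(1-\gamma+\gamma N)\ge\log(1-\gamma)+\log(1+\gamma N)\ge-\tfrac43\gamma+\gamma N-\tfrac12\gamma^2N^2 .$$

Consequently,

$$E_t\log\frac{z_j(t+1)}{z_j(t)}\ge-\frac{4\gamma}3+\frac\gamma2\,E_tN_j(t).$$

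On the other hand, $E\log(z_j(n)/z_j(0))\le R$ by Jensen's inequality, (3.5) and (3.1). Summing over $t$, we find

$$\sum_{t<n}EN_j(t)\le\frac{2R}\gamma+\frac{8n}3\le7n .$$

Since $\ell_t=\mu_0(u_t)+\sum_jE_tN_j(t)$, this proves

$$\frac1n\sum_{t<n}E\ell_t\le1+7D\le8D,\tag{3.7}$$

which is the bound on the number of steps.

*Step 3: the error.* Take $a$, $\chi$ and $W$ satisfying (2.3), and put $\Lambda=\hat Z/Z$. Since $u_t\le1$, we have $E\Lambda\le\mu$. The function $(1-\chi)f$ thus contributes at most $2\eta$ to the left side of (3.4). Let $Y_t=M_t(\chi fp/\pi_t)$. The differences $Y_t-E_tY_t$ are orthogonal, so

$$E|\Lambda(f)-\mu(f)|\le2\eta+\frac1n\sum_{t<n}E|E_tY_t-\mu(\chi f)|+\frac1n\Big(\sum_{t<n}EY_t^2\Big)^{1/2}.\tag{3.8}$$

Apply Proposition 2.3 conditionally to each tour. By the Cauchy–Schwarz inequality, (3.6) and (3.7), the middle term is at most

$$\frac1n\sum_{t<n}E(WB_t\lambda\ell_t)^{1/2}\le(W\cdot2\cdot\lambda\cdot8D)^{1/2}=4(DRW/n)^{1/2}.$$

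The last term is at most $2(W/n)^{1/2}$. Letting $W$ decrease to $W(\mu,\eta)$ gives (3.4). The assertion about $\hat X$ follows from Lemma 2.4. □

Together with Proposition 2.1, this yields the comparison with the best weights.

COROLLARY 3.2. *Assume (3.1), let $Q$ be lazy, and let $0<\varepsilon\le1$. Take $n=\lceil36DR(1+V)/\varepsilon^2\rceil$. Then the conclusions of Theorem 3.1 hold with $\delta=\varepsilon$ for every target with $V(\mu)\le V$. The expected number of Metropolis steps is at most $300D^2R(1+V)/\varepsilon^2$.*

The hypothesis concerns the limiting variance of one estimator, for one unknown choice of weights. The conclusion concerns a finite run and the whole distribution $\mu$.

When energies are very large or temperatures very low, useful bounds (3.1) may not be available. On a finite space they can be dispensed with. Let $m$ be counting measure, suppose $|\Omega|\ge3$, and put $R=\log|\Omega|$. Choose $n\ge2R$ and $\lambda=R/n$ as before.

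The *capped sampler* performs $L=\lceil\lambda^{-3}\rceil$ rounds. Say that a point is *sighted* when it starts a tour or is proposed in a Metropolis step. At the beginning of a round, let $H_j$ be the largest value of $h_j$ at the points sighted so far, with $H_j=0$ initially. The round is one run of the preceding sampler for the functions $h_j1_{\{h_j\le H_j\}}$, with $z_j(0)=H_j$. Indices with $H_j=0$ are omitted. Put

$$U=\{x:h_j(x)\le H_j\text{ for }j=1,\dots,D\}.$$

Finally, $\hat Z(f)$ is the average of $M(1_Ufh/\pi)$ over all $nL$ tours, each with its own $\pi$ and $U$.

THEOREM 3.3. *On a finite state space, the capped sampler makes on average at most $9DR\lambda^{-4}$ Metropolis steps. For every target, (3.4) and the total variation bound hold with*

$$\delta=2\eta+7\big(D\lambda\,W(\mu,\eta)\big)^{1/2}.$$

*In particular, if $W(\mu,\eta)\le W$ and $0<\varepsilon\le1$, then error $2\eta+\varepsilon$ is attained in*

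$$O\big(D^5(1+W)^4\varepsilon^{-8}\log|\Omega|\big)$$

*expected steps, whatever the values of the $h_j$.*

The proof is in the Appendix.

**4. Bottlenecks and equilibrium methods.** A fixed mixture is only one way to use a family of distributions. One can also anneal along it, exchange replicas, or resample a population. We now compare our sampler with all such methods at once, provided that they stay in equilibrium.

A *local scheme* is a random finite rooted forest whose vertices are labeled by points of $\Omega$, with at most one vertex designated as the output. We think of a root as a fresh sample, and of a child as the result of a move from its parent. The scheme need not be Markovian or computable. It has *error* at most $\eta$ if $P(\text{output}\in S)\ge\mu(S)-\eta$ for all $S$. It has *load* at most $A$ if, for some weights $a$ and all disjoint measurable sets $S$ and $S'$,

$$\begin{aligned}E\,\#\{\text{roots in }S\}&\le A\,\mu_0(S),\\E\,\#\{\text{vertices in }S\text{ with parent in }S'\}&\le A\,C_a(S'\times S).\end{aligned}\tag{4.1}$$

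Let $A(\mu,\eta)$ be the infimum of the loads of local schemes with error at most $\eta$.

To see what this covers, consider an algorithm that makes on average at most $A$ draws from $\mu_0$. It may store, copy, exchange and discard points as it pleases, and it may apply Metropolis steps for mixtures $\nu^{(1)},\nu^{(2)},\dots$. Suppose that the expected number of $\nu^{(l)}$-steps made from any set $S$ is at most $A_l\int_S\nu^{(l)}dm$, where $\sum_lA_l\le A$. Then its load is at most $A$, because

$$\sum_lA_l\min\{\nu^{(l)}(x),\nu^{(l)}(y)\}\le\min\Big\{\sum_lA_l\nu^{(l)}(x),\sum_lA_l\nu^{(l)}(y)\Big\}.$$

This is the inequality used in Proposition 4.1 of Madras and Piccioni (1999).

In particular, suppose that there are at most $T$ draws and $T$ steps, and that the $l$th step is a $\nu^{(l)}$-step from a point whose density is at most $b\nu^{(l)}$, where $b\ge1$. Then the load is at most $bT$. If each of these laws is only within $\zeta$ in total variation of such a density, we can abort the scheme on the excess. This gives the same load and adds at most $T\zeta$ to the error. Annealing, population annealing and replica exchange are thus included whenever their walkers stay close to equilibrium in this sense.

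The obstruction to a small load is a bottleneck. Let $K(\mu,\eta)$ be the infimum of the numbers $K$ such that, for some $a$,

$$\mu(S)\le\eta+K\big(\mu_0(S)+C_a(S^c\times S)\big)\qquad\text{for all }S\in\mathscr B.\tag{4.2}$$

Unlike a bound on conductance, this places no restriction on sets that have little mass under the target, however heavy they are under the mixture.

THEOREM 4.1. *For every target, $0\le\eta<1$ and $\varepsilon>0$,*

$$K(\mu,\eta)\le A(\mu,\eta),\qquad W(\mu,\eta)\le\tfrac32K(\mu,\eta)^2,\qquad A(\mu,2\eta+\varepsilon)\le\frac{6W(\mu,\eta)}{\varepsilon^2}+2 .$$

PROOF. If the output lies in $S$, then either some root lies in $S$, or some vertex in $S$ has its parent in $S^c$. So (4.1) implies (4.2) with $K=A$. This is the first inequality.

For the second, let $0\le g\le1$. Apply (4.2) to $S=\{g>t\}$ and integrate over $t\in[0,1]$. The measure $C_a$ is symmetric and has mass at most $1$, so

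$$\begin{aligned}\mu(g)-\eta&\le K\Big(\mu_0(g)+\tfrac12\int|g(x)-g(y)|\,C_a(dx,dy)\Big)\\&\le K\big(\mu_0(g^2)^{1/2}+(\mathscr E_a(g)/2)^{1/2}\big)\le\big(\tfrac32K^2\mathscr D_a(g)\big)^{1/2}.\end{aligned}$$

Lemma A.1 in the Appendix converts this into (2.3) with $W=\frac32K^2$.

For the third, we may assume that $W(\mu,\eta)$ is finite. It is positive, as the choice $g=1$ shows. Take (2.3) with $W$ slightly larger than $W(\mu,\eta)$. Mixing $a$ with a little of the uniform vector, we may assume by (2.2) that all $a_j$ are positive.

Run $n=\lceil3W(\mu,\eta)/\varepsilon^2\rceil$ independent tours for the fixed function $\pi=p_0+\nu_a$, with a small $\lambda$, and output $\hat X$ as in Section 3. Since $\pi/2$ is a mixture and $u\le1$, Proposition 2.2(i) shows that the load is at most $2n$. Proposition 2.3 applies with $B=1$ and $\ell\le2$. By (3.8) and Lemma 2.4, the error is at most $2\eta+(2W\lambda)^{1/2}+(2W/n)^{1/2}$. This is at most $2\eta+\varepsilon$ when $\lambda$ is small and $W$ is close to $W(\mu,\eta)$. □

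COROLLARY 4.2. *Suppose that some local scheme has load $A\ge1$ and error $\eta$, or merely that (4.2) holds with $K=A$. Let $0<\varepsilon\le1$. Under (3.1), the sampler of Theorem 3.1 attains error $2\eta+\varepsilon$, for both $Z$ and $\mu$, in $O(D^2RA^2/\varepsilon^2)$ expected steps. On a finite space the capped sampler does so without (3.1), in a number of steps polynomial in $D$, $A$, $1/\varepsilon$ and $\log|\Omega|$.*

This follows at once from Theorems 3.1, 3.3 and 4.1. Within the class of equilibrium methods, therefore, prior knowledge of the constants, a well-chosen schedule, nonreversibility and large populations together gain at most a polynomial over one self-tuning walker.

**5. Example 1. The permanent.** A local scheme may draw on samples that we have no means of producing. Corollary 4.2 therefore turns existence proofs into algorithms. We illustrate this with the theorem of Jerrum, Sinclair and Vigoda (2004). Our running time is far worse than that of Chen, Guo, Vigoda and Yang (2026); the interest is in how little has to be checked. The exchange along alternating paths used below goes back to Jerrum and Sinclair (1989).

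Consider a nonnegative $N\times N$ matrix. If its permanent is positive, a matching computation lets us permute the columns so that the diagonal is positive. Write $[i]=\{1,\dots,i\}$. For a map $x$ from a set of rows to the columns, let $w(x)$ be the product of the entries in positions $(k,x(k))$.

For $1\le c\le i\le N$, let $\Omega_{i,c}$ be the set of bijections from $[i-1]$ to $[i]\setminus\{c\}$. We call $c$ the free column. Thus $\Omega_{i,i}$ consists of the permutations of $[i-1]$. Let $\Omega_{N+1,N+1}$ be the set of permutations of $[N]$, and let $\Omega$ be the union of all these sets. The family consists of the functions $w1_{\Omega_{i,c}}$, and $p_{i,c}$ denotes the normalization of a nonzero member. The reference distribution is the point mass on $\Omega_{1,1}$. The target has density $p_{N+1,N+1}$, so $Z$ is the permanent.

A move from $x\in\Omega_{i,c}$, $i\le N$, either reassigns one row to the free column, or assigns row $i$ to it and so enters $\Omega_{i+1,i+1}$. The reverse of the latter move is also allowed. Each state has at most $N+1$ neighbors, and $Q$ proposes each with probability $1/(2N+2)$.

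PROPOSITION 5.1. *For this family, $A(\mu,0)\le(2N+2)(D+1)=O(N^3)$. Hence the capped sampler approximates the permanent with mean relative error $\varepsilon$ in a number of steps that is polynomial in $N$ and $1/\varepsilon$, uniformly in the entries.*

PROOF. Let $x\sim p_{i,i}$ and $y\sim p_{i+1,i+1}$ be independent. Their union, as a bipartite multigraph, consists of cycles and one alternating path from column $i$ to row $i$. Starting from $x$, repeatedly assign the row $y^{-1}(c)$ to the current free column $c$, until row $i$ has been assigned. This follows the alternating path, so each $\Omega_{i,c}$ is visited at most once. Exchanging $x$ and $y$ along the whole path is a bijection from $\Omega_{i,i}\times\Omega_{i+1,i+1}$ to $\Omega_{i+1,i+1}\times\Omega_{i,i}$ that preserves the product of the weights. The final state therefore has density $p_{i+1,i+1}$.

Fix $c<i$, and suppose that the path passes through column $c$. Exchange $x$ and $y$ on the segment from column $i$ to column $c$. This produces the visited state $x'\in\Omega_{i,c}$, together with a map $y'$ from $[i]$ onto $[i-1]$ that takes the value $c$ twice.

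Every such pair $(x',y')$ arises exactly once. Indeed, in its union all degrees are two, except at row $i$ and column $i$. A walk that leaves column $c$ enters columns only by edges of $x'$, so it cannot return to $c$. Hence $c$ lies on the path joining row $i$ to column $i$, and the exchange can be undone in exactly one way.

Since $w(x)w(y)=w(x')w(y')$, the probability of visiting $x'$ is $w(x')$ times a constant depending only on $i$ and $c$. These probabilities sum to at most $1$ over $\Omega_{i,c}$. Each is therefore at most $p_{i,c}(x')$.

Concatenate the paths for $i=1,\dots,N$, using a fresh $y$ each time. The result is a local scheme with one root and error $0$. For equal weights $a$, it visits each state $x$ at most once, and with probability at most $(D+1)\nu_a(x)$. So it uses an edge $(x,x')$ with probability at most $(D+1)(2N+2)C_a(x,x')$. This proves the bound on the load. Since $\log|\Omega|=O(N\log N)$, Corollary 4.2 applies. □

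**6. Example 2. Three mazes.** The examples in this section mark the limits of the preceding results. In each of them $\Omega$ is a finite graph, $m$ is counting measure, and $Q$ is lazy, with all unspecified probability placed on holding. Condition (3.1) holds with $z_j(0)=1$. An algorithm with *local access* can evaluate the family at points it has seen. In one step it can draw from $\mu_0$, or from $Q(x,\cdot)$ at a point $x$ it has seen. Our samplers use nothing more.

A *single-trajectory scheme* is an algorithm with local access that starts from $\mu_0$ and makes each move by a Metropolis step from its current point. Each step is for a combination of the family with positive coefficients, chosen by any rule from the past. The Wang–Landau algorithm is of this type, with any sequence of gains.

PROPOSITION 6.1. *For $N\ge2$ there is a set of instances with $D=3N$, $R=N$ and $V(\mu)=O(N^2)$ that has the following properties.*

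(i) *Every mixture that dominates the target has a Metropolis chain with spectral gap at most $2^{1-N}$.*

(ii) *On a uniformly chosen instance, any single-trajectory scheme sees the support of $\mu$ within $T$ steps with probability at most $(11/12)^N+T2^{-N}$.*

By contrast, Corollary 3.2 gives error $\varepsilon$ on these instances in $O(N^5/\varepsilon^2)$ steps.

PROOF. The instances are indexed by $s\in\{0,1\}^N$. The vertices are rooms $o_0,\dots,o_N$, doors $d_{i,0},d_{i,1}$ and pits $e_i$ for $1\le i\le N$, and one more point $y$. Join both doors of stage $i$ to $o_{i-1}$. Join $d_{i,s_i}$ to $o_i$, and join the other door to $e_i$. All these edges have proposal probability $1/6$. Join $o_N$ to $y$ with proposal probability $2^{-N}$.

Let $\mu_0=\delta_{o_0}$. The family contains the indicators of $o_1,\dots,o_{N-1}$ and the target function $h=1_{o_N}+2^{-N}1_y$. It also has a member for each pair $(i,b)$. This is the indicator of $d_{i,b}$, plus $2^N1_{e_i}$ if $b\ne s_i$.

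Take equal weights. We have

$$\mu(g)-\mu_0(g)=g(o_N)-g(o_0)+p(y)\big(g(y)-g(o_N)\big).$$

Each of the $2N$ edges from $o_0$ to $o_N$ has $C_a\ge1/(12(D+1))$, and $C_a(o_N,y)=2^{-N}p(y)/(D+1)$. Since $p(y)\le2^{-N}$, the Cauchy–Schwarz inequality gives $\rho_a\le(24N+1)(D+1)$. By (2.4), $V(\mu)=O(N^2)$.

For (i), use the test function $1_y$. The point $y$ has mass in $(0,1/2]$, and the chain leaves it with probability at most $2^{-N}$.

For (ii), consider the first time that the trajectory enters a door of stage $i$. Nothing observed so far depends on $s_i$, so the door is wrong with conditional probability $1/2$. In that case the next proposal is the pit with probability $1/6$, and it is accepted for all coefficients. The chance of avoiding this at all $N$ stages is at most $(11/12)^N$. From a pit, the chance of leaving is at most $2^{-N}$ per step, again for all coefficients. □

Next we show that equilibrium is essential in (1.2) and (4.1). It is not enough that some weights work well from the start $\mu_0$.

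PROPOSITION 6.2. *There is a set of instances with $D=2N+1$, $R=N$ and a one-point target that has the following properties. In each instance, the Metropolis chain for some mixture, started from $\mu_0$, reaches the target in expected time $O(N^2)$. On a uniformly chosen instance, any algorithm with local access sees the target within $T$ steps with probability at most $T2^{-N}$.*

PROOF. Take the tree of binary words of length at most $N$, and attach the target $y$ to one leaf $s$. Each edge has proposal probability $1/6$, and $\mu_0$ is concentrated at the root. The family consists of $1_y$ and the indicators $h_{i,b}$ of the sets of words of length $i$ that end in $b$.

From the root, the Metropolis chain for $p_0+\sum_ih_{i,s_i}+1_y$ is a lazy simple random walk on the path to $y$. This gives the first assertion. For the second, couple any algorithm with its run on the tree without $y$. The two runs agree until a draw is made at $s$, and the latter run draws at no more than $T$ leaves. □

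Finally, ignorance of the weights must cost a factor of order $D$, however small $\varepsilon$ is.

PROPOSITION 6.3. *Let $V\ge D\ge2$ and $0<\varepsilon\le1/4$. There is a set of instances with $R=1$ and $V(\mu)=O(V)$ that has the following property. Any algorithm with local access that estimates $Z$ on each of them, with relative error $\varepsilon$ and probability $3/4$, makes on one of them at least $(D-1)V/(2\varepsilon^2)$ expected steps.*

PROOF. In the null instance, a center $o$ is joined to $x_1,\dots,x_{D-1}$ with proposal probabilities $1/(4D)$. Here $\mu_0=\delta_o$, $h_j=1_{x_j}$ for $j<D$, and $h=h_D=1_o$. In instance $i$, attach a point $y$ to $x_i$ with proposal probability $q=\varepsilon^2/V$. Add $1_y$ to $h_i$, and add $3\varepsilon1_y$ to $h$. The weights $a_0=a_i=a_D=1/3$ give $\rho_a\le9\varepsilon^2(24D+6/q)=O(V)$.

Suppose that the algorithm makes $T$ expected steps on the null instance. For some $i$, it makes at most $T/(D-1)$ expected draws at $x_i$. Its runs on the null instance and on instance $i$ can be coupled so that they differ with probability at most $qT/(D-1)$. No answer is correct for both $Z=1$ and $Z=1+3\varepsilon$, so this probability is at least $1/2$. □

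We do not know whether the remaining factor $DR$ in (1.3) can be reduced.

## APPENDIX

We prove here the duality lemma used in Section 4, and Theorem 3.3. We use the following case of the minimax theorem of Fan (1953). Let $\mathscr X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathscr Y$ be convex. If $F$ is continuous and convex in its first variable and concave in its second, then $\min_{\mathscr X}\sup_{\mathscr Y}F=\sup_{\mathscr Y}\min_{\mathscr X}F$.

LEMMA A.1. *Suppose that $\mu(g)\le\eta+(W\mathscr D_a(g))^{1/2}$ whenever $0\le g\le1$. Then (2.3) holds for some $\chi$.*

PROOF. Write $\|g\|=(W\mathscr D_a(g))^{1/2}$. This seminorm does not increase when $g$ is replaced by $|g|$, or when $g\ge0$ is replaced by $g\wedge t$ with $t\ge0$. It thus suffices to consider the convex set $\mathscr Y$ of bounded $g\ge0$. If $\eta=0$, take $\chi=1$ and rescale $g$.

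Otherwise, let $\mathscr X$ be the set of $\chi\in L^2(\mu)$ with $0\le\chi\le1$ and $\mu(\chi)\ge1-\eta$. It is convex and weakly compact. Put $F(\chi,g)=\mu(\chi g)-\|g\|$.

Given $g$, choose $t\ge0$ with $\mu\{g>t\}\le\eta\le\mu\{g\ge t\}$. Let $\chi$ be $1$ on $\{g<t\}$, $0$ on $\{g>t\}$, and a constant on $\{g=t\}$, chosen so that $\mu(\chi)=1-\eta$. Then

$$\mu(\chi g)=\mu(g\wedge t)-\eta t\le\|g\wedge t\|\le\|g\| .$$

Here we applied the hypothesis to $(g\wedge t)/t$; the case $t=0$ is trivial. So $\min_\chi F(\chi,g)\le0$ for every $g$. The minimax theorem provides one $\chi$ that works for all $g$. □

PROOF OF THEOREM 3.3. Fix $a$, $\chi$ and $W$ as in (2.3). A positive cap $H_j$ is a value of $h_j$, so the truncated function has a sum between $H_j$ and $\min\{Z_j,|\Omega|H_j\}$. Hence (3.1) holds in each round, and Steps 1 and 2 of the proof of Theorem 3.1 apply conditionally on the caps. The expected number of Metropolis steps is at most $8DnL\le9DR\lambda^{-4}$.

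Consider one tour, with its quantities $\pi$, $u$ and $\ell$, and set $u=0$ where $\pi=0$. Let $B=1+\sum_ja_jz_j/Z_j$, where the sum is over the indices with $H_j>0$. Then $EB\le2$. The truncation has no effect on $U$, so $\nu_a\le B\pi$ there. We shall bound the terms of (3.8), with $nL$ tours and $Y=M(1_U\chi fp/\pi)$. The inequality $E\Lambda\le\mu$ holds as before.

*The bias of one tour.* The conditional bias is at most $\mu(\chi g)$, where $g=1-u1_U$. Define a measure carried by $U^c$ by

$$J(y)=p_0(y)+\sum_{x\in U}u(x)C_a(x,y),\qquad y\notin U .$$

Note that $J\le\omega:=p_0+\nu_a$. Separating the edges inside $U$ from those that leave it, and using $u^2\le u$, we obtain

$$\mathscr D_a(g)\le B\,\mathscr D_\pi(1-u)+J(\Omega).$$

By (2.3) and Proposition 2.2(iii),

$$\mu(\chi g)^2\le WB\big(\lambda\ell+J(\Omega)/B\big).\tag{A.1}$$

*The growth of the caps.* We show that a large $J$ makes the caps rise. Given the past, the expected number of sightings of $y$ during the tour is

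$$p_0(y)+\sum_x\pi(x)u(x)Q(x,y)\ge J(y)/B .$$

After the first sighting of a set $S$, the expected number of further proposals is at most $\sup G1\le1/\lambda$. So the tour sights $S$ with probability at least $\lambda J(S)/(2B)$.

For a given round, let $\bar J$ be the average of $J/B$ over its $n$ tours, in conditional expectation given the caps. Then $\bar J\le\omega$, and the round sights $S$ with conditional probability at least $\lambda\bar J(S)/2$. Consider

$$\Psi=\sum_{j=1}^D\omega\{h_j\le H_j\},$$

which is nondecreasing from round to round and lies in $[0,2D]$. A point $y$ with $h_j(y)>H_j$ joins the $j$th set if the round sights $\{h_j\ge h_j(y)\}$. The conditional expected increase of $\Psi$ is therefore at least

$$\frac\lambda2\sum_j\sum_{y:\,h_j(y)>H_j}\bar J(y)\,\bar J\{h_j\ge h_j(y)\}\ \ge\ \frac\lambda4\sum_j\bar J\{h_j>H_j\}^2\ \ge\ \frac{\lambda}{4D}\,\bar J(\Omega)^2 .$$

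The first inequality comes from ordering pairs of points by their values of $h_j$. The second holds because the sets $\{h_j>H_j\}$ cover $U^c$. Summing over the rounds, we find that the average of $E\bar J(\Omega)$ is at most

$$\big(8D^2/(\lambda L)\big)^{1/2}\le3D\lambda .$$

Now combine this with (A.1), (3.7) and the Cauchy–Schwarz inequality. The middle term of (3.8) is at most

$$\big(2W(8D\lambda+3D\lambda)\big)^{1/2}=(22D\lambda W)^{1/2}.\tag{A.2}$$

*The fluctuations.* Let $\phi=1_U\chi p/\pi$, read as $0$ where $\pi=0$. This function vanishes outside $U$, so

$$\mathscr D_a(\phi)\le\sum_x\phi(x)^2\big(p_0(x)+2\nu_a(x)\big)\le3B\langle\phi,\phi\rangle .$$

Since $\mu(\chi\phi)=\langle\phi,\phi\rangle$, inequality (2.3) gives $\langle\phi,\phi\rangle\le3WB$. By (2.6), the norm of $G$ is at most $1/\lambda$. Proposition 2.2(ii) now yields $EY^2\le6W\,EB/\lambda\le12W/\lambda$. Thus the last term of (3.8) is at most

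$$\left(\frac{12W}{\lambda nL}\right)^{1/2}\le(12W\lambda^3)^{1/2}\le(3\lambda W)^{1/2}.\tag{A.3}$$

The sum of (A.2) and (A.3) is at most $7(D\lambda W)^{1/2}$. This proves (3.4), and Lemma 2.4 gives the bound in total variation. □
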